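\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\method}{\texttt{Arborist}}

\title{Arborist: Optimal Differentially Private Greedy Forests\\ through Telescoping Sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random forests and boosted trees are grown greedily, by choosing at every node the split that most reduces impurity. Private versions of this procedure divide the privacy budget among the levels of each tree, so their error is polynomial in the height $h$. We show that this cost is avoidable, and we determine the optimal error of private greedy training. Our algorithm, \method{}, is efficient and $(\eps,\delta)$-differentially private (DP). Given $n$ records and $m$ candidate splits per node, it grows $k$ trees \emph{of arbitrary height} and makes every splitting and stopping decision with error
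$O\big((\sqrt{k\log(1/\delta)}+\log(1/\delta))\log(kmn)/\eps\big)$.
When $m$ and $1/\delta$ are polynomial in $n$, and either the height or the leaf size is polynomially large, we prove that the optimal error is
\[
\Theta\Big(\min\big\{kh,\ \sqrt{k\log(1/\delta)}+\log(1/\delta)\big\}\cdot\frac{\log m}{\eps}\Big).
\]
In contrast, the error must grow as $h$ under pure DP and as $\sqrt h$ under zero-concentrated DP.
\end{abstract}

\section{Introduction}

Tree ensembles are a standard tool for tabular data, including medical and financial records. CART \cite{cart}, random forests \cite{breiman} and gradient boosting \cite{friedman} share one step: score the candidate splits of a node, take the best, and recurse. This step lets a tree find a few informative features among many.

The same step is the main obstacle to differential privacy \cite{dmns}. A record affects the score of every candidate at every node that it passes through. In a forest of $k$ trees of height $h$, it takes part in $kh$ selections, and composition multiplies the noise by $kh$ or $\sqrt{kh}$. Private greedy trees are therefore kept shallow. The alternative is to split at random. The \texttt{Lumberjack} method of Lebeda, Erb, Cebere and Bellet \cite{lumberjack} grows deep random trees and privately decides where to stop, with noise proportional to $\sqrt{\log h}$. Its authors leave high-utility private \emph{greedy} forests open. They suggest that these will need accounting and mechanisms that exploit the structure of greedy splitting.

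We identify such a structure. Score a split by the \emph{square root} of its impurity decrease, which leaves the ranking of the candidates unchanged. If a split sends a record from a node of size $p$ to a child of size $a$, the record changes this score by at most $\sqrt{1/a-1/p}$. The squares of these bounds telescope along any path. Thus all the chosen splits of a tree together have the $\ell_2$-sensitivity of a single split, however deep or unbalanced the tree is.

\paragraph{Contributions.}
We measure a private forest by a single error parameter $\alpha$. With minimum leaf size $N$, all size constraints must hold up to $\alpha$ records, and all score comparisons must hold up to $\alpha/\sqrt N$. The case $\alpha=0$ is non-private greedy training.
\begin{itemize}
\item We give an algorithm whose error does not depend on $h$ (Theorem~\ref{thm:upper}). It covers classification, regression, feature subsampling and boosting. Its work at a node is of the same order as that of non-private CART.
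\item We prove a matching lower bound for all $(\eps,\delta)$-DP algorithms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). For one tree with large leaves, the optimal error grows linearly in $h$ until $h\approx\log(1/\delta)$ and then stops growing. In particular, a deep tree costs $\Theta(\log(1/\delta))$ times as much as one private selection.
\item We show that approximate DP is essential. Under pure DP and zero-concentrated DP, composition over levels is optimal (Theorem~\ref{thm:pure}).
\end{itemize}
To interpret $\alpha/\sqrt N$, note that the score is the magnitude of a two-sample statistic. For a fixed split and i.i.d.\ real labels, this statistic has the variance of one label, whatever the size of the node. So the privacy error is below sampling noise once $N\gg\alpha^2$. For constant $\eps$ and polynomial $m$ and $1/\delta$, this asks only for $N\gg k\log^3n+\log^4n$.

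\section{Preliminaries}

\textbf{Problem setup.}
A dataset $D$ is a multiset of records $(x,y)$. Labels lie in a convex set $\mathcal Y\subset\mathbb R^d$ of diameter at most $1$, translated to contain the origin. Accuracy is required when $|D|\le n$, where $n$ is public. A split is a Boolean function of $x$. Each node has at most $m$ candidate splits. They may depend on public randomness and on earlier outputs, but not otherwise on $D$. Nodes at depth $h$ have no candidates, so a path has at most $h$ splits. Taking $h=n$ removes the height limit.

\textbf{Greedy forests.}
The impurity of a multiset $S$ with mean label $\bar y_S$ is $I(S)=\sum_{(x,y)\in S}\|y-\bar y_S\|^2$. For real labels this is the squared error. For scaled one-hot labels it is proportional to the size-weighted Gini index. Suppose that a split $s$ divides the records of a node into $A$ and $B$. Its \emph{size} and its \emph{root gain} are
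\[
c(s)=\min\{|A|,|B|\},\qquad
G(s)=\sqrt{I(A\cup B)-I(A)-I(B)}=\sqrt{\frac{|A||B|}{|A|+|B|}}\;\|\bar y_A-\bar y_B\|,
\]
with $G(s)=0$ if a side is empty. Fix an integer minimum leaf size $N\le n$ and a threshold $\tau\ge-\sqrt N$. The greedy rule maximizes $G$ over the candidates with $c(s)\ge N$. It stops if there are none or if the maximum is below $\tau$. The choice $\tau=-\sqrt N$ gives fully grown trees.

\begin{definition}\label{def:greedy}
A forest built from candidate splits is \emph{$\alpha$-greedy} for $D$ if the following hold at every node, with $\eta=\alpha/\sqrt N$.
\begin{enumerate}
\item If the node is split by $s$, then $c(s)\ge N-\alpha$ and $G(s)\ge\tau-\eta$. Moreover, $G(s)\ge G(s')-\eta$ for every candidate $s'$ with $c(s')\ge N+\alpha$.
\item If the node is a leaf, then $G(s')\le\tau+\eta$ for every candidate $s'$ with $c(s')\ge N+\alpha$.
\end{enumerate}
An algorithm has \emph{error} $\alpha$ if, whenever $|D|\le n$, its output is $\alpha$-greedy with probability at least $2/3$.
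\end{definition}

\textbf{Differential privacy.}
Two datasets are neighbors if one is obtained from the other by adding a record.

\begin{definition}[\cite{dr,bs}]
A mechanism $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(D)\in E]\le e^\eps\Pr[\M(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. The case $\delta=0$ is pure $\eps$-DP. The mechanism is $\rho$-zCDP if, for all neighbors and all $\omega>1$, the R\'enyi divergence of order $\omega$ between $\M(D)$ and $\M(D')$ is at most $\rho\omega$.
\end{definition}

We assume $0<\eps\le1$ throughout. Appendix~\ref{app:prelim} states the standard tools that we use.

\section{Related Work}

\textbf{Differentially private trees and forests.}
Private greedy learners run a selection mechanism at each node and compose over levels or nodes \cite{fs,wdb,asadi}. Lebeda et al.\ \cite{lumberjack} survey greedy private forests and document privacy errors in many of them, often in the stopping rule. Weaker dependence on the height is known when the splits are fixed and only node counts are examined. PrivTree \cite{privtree} uses noise independent of $h$, at the price of a bias that grows with depth. For finding heavy nodes, \texttt{Lumberjack} has error $O_{\eps,\delta}(\sqrt{\log h})$ and BetweenCut \cite{betweencut} has error $O_{\eps,\delta}(\log\log h)$. These three methods do not select splits.

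\textbf{Accounting beyond composition.}
Gupta et al.\ \cite{gupta} showed that the privacy cost of greedy set cover does not grow with the number of rounds, because each record is covered only once. This idea has been extended to submodular objectives \cite{cnz}, threshold queries \cite{kms}, pure DP \cite{gkkms} and decision lists \cite{bunfang}. The target-charging technique of Cohen and Lyu \cite{tct} charges general mechanisms only for designated outcomes, and it also treats selection through a descending threshold. Our Lemma~\ref{lem:comp} is a version of these arguments with squared, record-specific charges. Its proof uses an exponential supermartingale of the kind in \cite{fgl}.

In a tree, a record stays active on whichever side of a split it falls, and it may affect all $h$ chosen splits on its path. The new ingredient is therefore Lemma~\ref{lem:tele}, which makes these charges summable. It reflects the classical fact that the splits of a tree define orthonormal Haar functions \cite{donoho,gs}.

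\textbf{Lower bounds.}
Our bound for many trees adapts tracing arguments for marginals and selection \cite{buv,su16,bu,su17}. Our bounds for pure DP and zCDP use packing \cite{ht,bs}. The bound $\Omega(\log m\log(1/\delta)/\eps)$ for one tree needs new constructions. Like the lower bound of \cite{bdl} for continual counting, they concentrate the privacy loss on a path that depends on the output.

\section{A Private Greedy Splitting Algorithm for Trees of Any Height}

\textbf{Baseline.}
One can make a pure DP decision at each node and compose over the $kh$ levels. This gives error $O(kh\log(kmn)/\eps)$ under $\eps$-DP and $O(\sqrt{kh/\rho}\,\log(kmn))$ under $\rho$-zCDP with $\rho\le1$, provided that $N$ exceeds the error. Appendix~\ref{app:impl} gives the details. We now remove the dependence on $h$.

\subsection{Threshold Scans with Telescoping Sensitivity}

\textbf{High-level presentation of the approach.}
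Algorithm~\ref{alg:grow} lowers a target value in small steps. At each step it tests every candidate: is it large enough, and does its root gain reach the target? The first candidate to pass is used. If none passes by the time the target reaches $\tau$, the node becomes a leaf. Splitting and stopping are thus decided by the same noisy test. We write $\clip$ for projection onto $[-\Gamma,\Gamma]$.

\begin{algorithm}[h]
\caption{\textsc{Grow}$(u)$}\label{alg:grow}
\begin{algorithmic}[1]
\REQUIRE A noise scale $\sigma$ and an integer margin $\Gamma\ge1$. Put $N_0=N-\Gamma$ and $v_i=\tau+i\Gamma/\sqrt{N_0}$.
\FOR{$i=2n-1,\dots,1,0$}
\FORALL{candidates $s$ of node $u$, in a fixed order}
\STATE $q\gets\clip\big(\min\{c(s)-N,\ \sqrt{N_0}\,(G(s)-v_i)\}\big)$.
\STATE \emph{Accept} with probability $1/(1+e^{-q/\sigma})$, and otherwise \emph{reject}.
\STATE On acceptance, split $u$ by $s$, call \textsc{Grow} on both children, and return.
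\ENDFOR
\ENDFOR
\STATE Make $u$ a leaf.
\end{algorithmic}
\end{algorithm}

\textbf{Technical details and analysis.}
Fix neighbors $D$ and $D'=D\cup\{z\}$. The analysis rests on three lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Telescoping sensitivity]\label{lem:tele}
Let $s$ be a split of a node that contains $z$. Suppose that $D'$ has $p$ records in the node and $a$ records in the child that contains $z$. Then the values of $G(s)$ on $D$ and $D'$ differ by at most $\sqrt{1/a-1/p}$.
\end{lemma}

This bound telescopes over the splits that are chosen. The record also affects the rejected candidates, and their total sensitivity is not bounded. The next lemma shows that they need not be charged.

Consider a process with a bounded number of rounds, each specified by the earlier outputs. A \emph{selection round} outputs an option $o$ from a finite set, with probability proportional to $e^{q(o;D)/\sigma}$. The \emph{influence} of $o$ is $q(o;D')-q(o;D)$. A \emph{Gaussian round} outputs $f(D)+\mathcal N(0,\sigma^2I_d)$, and its output has influence $\|f(D')-f(D)\|$.

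\begin{lemma}\label{lem:comp}
Suppose that every option has influence in $[-1,1]$. Suppose also that, on every possible transcript, the squared influences of the outputs sum to at most $B$. Let $\kappa=\eps+\ln(1/\delta)$ and $\sigma=(\sqrt{2B\kappa}+\kappa)/\eps$. Then the transcripts on $D$ and $D'$ satisfy the $(\eps,\delta)$-DP inequality in both directions.
\end{lemma}

A test in Algorithm~\ref{alg:grow} is a selection round in which accepting has score $q$ and rejecting has score $0$. Rejections therefore have no influence.

\begin{lemma}\label{lem:infl}
If $N\ge3\Gamma$, every option in Algorithm~\ref{alg:grow} has influence in $[-1,1]$. On every transcript, the squared influences of the acceptances in one tree sum to at most $2$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\delta,\beta\in(0,1)$ and $\kappa=\eps+\ln(1/\delta)$. Set
\[
\sigma=\frac{\sqrt{6k\kappa}+\kappa}{\eps},\qquad \Gamma=\Big\lceil\sigma\ln\frac{2kmn^2}{\beta}\Big\rceil,
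\]
and assume $N\ge4\Gamma$. For every height $h$, growing $k$ trees with Algorithm~\ref{alg:grow} is $(\eps,\delta)$-DP. If $|D|\le n$, the forest is $4\Gamma$-greedy with probability at least $1-\beta$. Given the sizes and root gains of its candidates, a node can be processed with $O(m)$ operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:infl}, the squared influences sum to at most $2k$. Privacy follows from Lemma~\ref{lem:comp} with $B=3k$. The unused $k$ pays for the leaf predictions in Section~\ref{sec:method}.

Call a test \emph{wrong} if it accepts with $q=-\Gamma$ or rejects with $q=\Gamma$. Given the past, a test is wrong with probability at most $e^{-\Gamma/\sigma}$. So with probability at least $1-\beta$, none of the first $2kmn^2$ tests is wrong. As long as no test is wrong, every split leaves more than $N_0\ge3$ records on each side, so each tree has at most $n$ nodes. A node uses at most $2nm$ tests. Hence the run ends within $2kmn^2$ tests, and none of them is wrong.

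In this event, accepting $s$ at step $i$ implies $c(s)>N-\Gamma$ and $G(s)>v_{i-1}$. Let $s'$ be any candidate with $c(s')\ge N+\Gamma$. Rejecting $s'$ at step $i$ implies $G(s')<v_{i+1}$. At a leaf, therefore, $G(s')<v_1$. If instead $s$ is accepted at step $i$, then $G(s')\le v_{i+2}$. Indeed, either $s'$ was rejected at step $i+1$, or $i=2n-1$ and $G(s')\le\sqrt n\le v_{2n}$. All the score comparisons in Definition~\ref{def:greedy} thus hold up to $3\Gamma/\sqrt{N_0}\le4\Gamma/\sqrt N$. The running time is proved in Appendix~\ref{app:impl}.
\end{proof}

\paragraph{Comparison with prior work.}
Table~\ref{tab} compares Theorem~\ref{thm:upper} with composition over levels. For $k\ge\log(1/\delta)$, the improvement is a factor $\sqrt h$. In this range $\sigma$ is, up to a constant, the noise needed to release one count per tree. For $\eps<1$, the closed-form noise scale of \texttt{Lumberjack} is larger by a factor of order $\sqrt{\log h}$, although it serves only to prune random trees. The two tasks differ, because heavy-node detection permits empty children and a minimum leaf size does not.

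\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Privacy & Composition over levels & This paper\\
\midrule
$\eps$-DP & $kh/\eps$ & composition is optimal\\
$\rho$-zCDP & $\sqrt{kh/\rho}$ & composition is optimal\\
$(\eps,\delta)$-DP & $\min\{kh,\sqrt{kh\kappa}\}/\eps$ & $\min\{kh,\sqrt{k\kappa}+\kappa\}/\eps$, which is optimal\\
\bottomrule
\end{tabular}
\caption{Error divided by $\log m$, up to constants, for $m\ge(kn)^{\Omega(1)}$ and $\kappa\approx\ln(1/\delta)$. Section~\ref{sec:lower} gives the parameter ranges in which optimality holds.}\label{tab}
\end{table}

\subsection{Lower Bounds for Greedy Trees}\label{sec:lower}

The lower bounds hold for binary labels and any threshold $\tau\le\sqrt N/2$. Each tree has its own set of $m$ binary features, and these are the candidates at all of its nodes. For $k=1$ this is ordinary CART on $\{0,1\}^m$. The proofs are in Appendix~\ref{app:lower}.

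\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $\min\{kh,\Lambda\}\ge C_0$, $\delta\le\eps e^{-\Lambda}/k$ and $N\ge k\log_2(m)/\eps$. Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] (large leaves) $N\ge e^\Lambda\log_2(m)/\eps$ and $\min\{m,n/N\}\ge2\Lambda^2$;
\item[(b)] (deep trees) $N\ge\Lambda^2\log_2(m)/\eps$ and $\min\{h,m,n/N\}\ge e^\Lambda$.
\end{enumerate}
Then every $(\eps,\delta)$-DP algorithm with error $\alpha$ has
\[
\alpha\ge c_0\min\big\{kh,\ \sqrt{k\Lambda}+\Lambda\big\}\,\frac{\log_2m}{\eps}.
\]
\end{theorem}

The proof forces the tree to peel off one group of records after another, each time choosing a feature that removes few of certain secret records. An accurate choice among $m$ features raises the log-probability that a given secret survives by about $\log(m)/\alpha$. Surviving $\Lambda$ rounds is rare, but it is more likely than $\delta$. Privacy then requires $\Lambda\log(m)/\alpha\lesssim\eps$.

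\begin{corollary}[Optimal error]\label{cor:tight}
Fix $\gamma\in(0,1/2]$ and let $n$ be sufficiently large. Suppose that $n^{-1/\gamma}\le\delta\le n^{-1-\gamma}$, $m\ge n^\gamma$, $kh\ge C_0$ and $(k+\ln^2n)\log_2(m)/\eps\le N\le n^{1-\gamma}$. If $h\ge n^\gamma$ or $N\ge n^\gamma\log_2(m)/\eps$, then the optimal $(\eps,\delta)$-DP error, in the worst case over candidate sets, is
\[
\Theta_\gamma\Big(\min\big\{kh,\ \sqrt{k\log(1/\delta)}+\log(1/\delta)\big\}\,\frac{\log m}{\eps}\Big).
\]
\end{corollary}

\begin{proof}
Since $k/\eps\le N\le n$, Theorem~\ref{thm:lower} applies with $\Lambda=\gamma\ln n=\Theta_\gamma(\log(1/\delta))$. For the upper bound, use the better of Theorem~\ref{thm:upper} and the baseline. Here $\log(kmn)=O_\gamma(\log m)$, and the resulting error is $o(N)$, as both algorithms require.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $M=\lfloor m/h\rfloor\ge4$ and $n\ge27hN$. Consider an algorithm with error $\alpha\le N/20$. If it is $\eps$-DP, then $8\alpha+1\ge kh\ln(M)/(2\eps)$. If it is $\rho$-zCDP, then $8\alpha+1\ge\sqrt{kh\ln(M)/(6\rho)}$.
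\end{theorem}

For $M\ge(kmn)^{\Omega(1)}$, these bounds match the baseline. So no algorithm whose privacy is accounted for in zCDP can remove the height.

\section{\method{}: A Differentially Private Greedy Forest Method}\label{sec:method}

\textbf{Tree construction.}
We run Algorithm~\ref{alg:grow} from $k$ roots in turn. Thresholds for numerical features come from a public grid. Offering all thresholds of a random subset of the features at each node gives the splitting rule of random forests. Offering a few random thresholds gives a rule in the style of Extra Trees \cite{geurts}.

\textbf{Leaf predictions.}
For a leaf with record set $S$, let $f(S)=\min\{|S|,N_0\}\,\bar y_S$, with $f(\emptyset)=0$. We release $\big(f(S)+\mathcal N(0,\sigma^2I_d)\big)/N_0$. Adding a record with label $y$ changes $f$ by $y$ if $|S|<N_0$, and by $N_0(y-\bar y_S)/(|S|+1)$ otherwise. Both changes have norm at most $1$. A record lies in one leaf per tree, so these Gaussian rounds add at most $k$ to the sum of squared influences. Theorem~\ref{thm:upper} therefore covers the predictions with the same $\sigma$. When $|S|\ge N_0$, the prediction is the leaf mean plus noise of scale $\sigma/N_0$.

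Lemma~\ref{lem:comp} lets each round depend on earlier outputs. Hence each tree may be fitted to new labels in $\mathcal Y$, computed from each record and the trees released so far. This covers gradient boosting with clipped residuals.

\textbf{Other splitting criteria.}
The same accounting applies to the classical rule of Friedman and Schuster \cite{fs}, which uses the exponential mechanism \cite{mt}. At each node, select a candidate or the option ``stop'' with probability proportional to $e^{\mathrm{score}/\sigma}$. A candidate's score is its impurity decrease, and the score of stopping is a public constant. With probability $1-\beta$, the selected score at a node is within $\sigma\ln((m+1)/\beta)$ of the best.

\begin{proposition}\label{prop:other}
On datasets of at most $n$ records, this rule is $(\eps,\delta)$-DP for $k$ trees of any height in both of the following cases:
\begin{enumerate}
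\item the impurity is $I$, and $\sigma=(2\sqrt{k\kappa\ln n}+\kappa)/\eps$;
\item the impurity is the size-weighted entropy of the class labels, in nats, and $\sigma=\ln(en)(2\sqrt{k\kappa}+\kappa)/\eps$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Under approximate DP, a greedy tree needs no privacy budget per level. A forest of any height can be grown with the noise of $O(k+\log(1/\delta))$ counting queries, and the resulting error is optimal in the range of Corollary~\ref{cor:tight}.

Our guarantees concern fidelity to the greedy rule. They do not bound test error, and we have run no experiments. The constants are not optimized, so composition may still be preferable at moderate heights. The bounds also leave logarithmic gaps when $m=n^{o(1)}$, when $\delta=n^{-\omega(1)}$, or when both the height and the leaf size are subpolynomial. Closing these gaps and evaluating \method{} empirically are natural next steps.

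\appendix

\section{Additional Preliminaries}\label{app:prelim}

\begin{lemma}[Group privacy \cite{dr,bs}]\label{lem:group}
Let $D$ and $D'$ differ by the addition of $g$ records. If $\M$ is $(\eps,\delta)$-DP and $\varphi$ takes values in $[0,U]$, then
\[
\E\varphi(\M(D'))\le e^{g\eps}\big(\E\varphi(\M(D))+U\delta/\eps\big).
\]
If $\M$ is $\rho$-zCDP, then $\mathrm{KL}(\M(D')\,\|\,\M(D))\le g^2\rho$.
\end{lemma}

\begin{lemma}[Reverse Chernoff bound \cite{ky}]\label{lem:reverse}
Let $X$ be a sum of $V$ independent Bernoulli variables, each with mean at most $p\le1/2$. If $0<\zeta\le1/2$ and $\zeta^2pV\ge3$, then $\Pr[X\le(1-\zeta)pV]\ge e^{-9\zeta^2pV}$.
\end{lemma}

\section{Missing Proofs from Main Body}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tele}]
Let $b=p-a$ and $w'=ab/p$, so that $w'/a^2=1/a-1/p$. We show that the root gain changes by at most $\sqrt{w'}/a$. If $b=0$, both root gains are zero. If $a=1$, one is zero and the other is at most $\sqrt{w'}$.

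Otherwise let $w=(a-1)b/(p-1)$. Then $1-1/a\le w/w'\le1$. So $\sqrt{w/w'}=1-(1-t)/a$ for some $t\in[0,1]$. Let $y$ be the label of $z$. Let $\mu$ and $\mu_0$ be the mean labels in $D$ on the side of $z$ and on the other side. The two root gains are the norms of
\[
\sqrt w\,(\mu-\mu_0)\qquad\text{and}\qquad\sqrt{w'}\Big(\big(1-\tfrac1a\big)(\mu-\mu_0)+\tfrac1a(y-\mu_0)\Big).
\]
These vectors differ by $\frac{\sqrt{w'}}{a}\big(y-t\mu-(1-t)\mu_0\big)$. This has norm at most $\sqrt{w'}/a$, because $t\mu+(1-t)\mu_0\in\mathcal Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $P$ and $P'$ be the laws of the transcript on $D$ and $D'$. Let $\E_t$ denote expectation under $P$ given the outputs before round $t$. Let $\Delta_t$ be the influence of the output of round $t$.

In a selection round, put $X_t=\Delta_t-\E_t\Delta_t$. The round contributes $\Delta_t/\sigma-\ln\E_te^{\Delta_t/\sigma}$ to $\ln(dP'/dP)$. By Jensen's inequality this is at most $X_t/\sigma$. In a Gaussian round with output $f(D)+\sigma Z$, put $X_t=\langle f(D')-f(D),Z\rangle$. The round contributes $X_t/\sigma-\Delta_t^2/(2\sigma^2)$. Hence $dP'/dP\le e^{X/\sigma}$, where $X=\sum_tX_t$.

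Let $\nu\in(0,1)$ and $\psi=\nu^2/(2(1-\nu))$. For $|x|\le1$, the power series of the logarithm gives $\ln(1+\nu x)\ge\nu x-\psi x^2$. So in a selection round,
\[
\E_t\,e^{\nu X_t-\psi\Delta_t^2}\le e^{-\nu\E_t\Delta_t}\,(1+\nu\E_t\Delta_t)\le1 .
\]
In a Gaussian round, the same expectation is $e^{(\nu^2/2-\psi)\Delta_t^2}\le1$. Iterating over the rounds and using $\sum_t\Delta_t^2\le B$ gives $\E_Pe^{\nu X}\le e^{\psi B}$.

Choose $\nu=r/(1+r)$ with $r=\sqrt{2\kappa/B}$. Then $\psi=\nu r/2$ and $\sigma\eps=Br+\kappa$. Therefore
\[
\nu\sigma\eps-\psi B=\nu(\kappa/r+\kappa)=\kappa .
\]
In particular $\nu\sigma\ge1$, since $\kappa\ge\eps$. For every event $E$,
\[
P'(E)-e^\eps P(E)\le\E_P\big[e^{X/\sigma}\one\{X>\sigma\eps\}\big]\le e^{\eps-\nu\sigma\eps}\,\E_Pe^{\nu X}\le e^{\eps-\kappa}=\delta .
\]
The hypotheses are symmetric in $D$ and $D'$, which gives the other direction.
\end{proof}

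\begin{proof}[Proof of Lemma~\ref{lem:infl}]
Only tests at nodes that contain $z$ can have nonzero influence $\Delta$. For such a test, define $p$ and $a$ as in Lemma~\ref{lem:tele}. If $\min\{a,p-a\}\le N_0$, then $q=-\Gamma$ on both datasets, so $\Delta=0$.

Otherwise $a>N_0$ and $p>2N_0$. The score $q$ is the minimum of $\clip(c(s)-N)$ and $\clip(\sqrt{N_0}(G(s)-v_i))$. The first term changes by at most $1$. It changes only if $c(s)$ moves from $a-1$ to $a$ and $a\le N+\Gamma\le2N_0$. Lemma~\ref{lem:tele} bounds the change in the second term. In all cases,
\[
\Delta^2\le\max\Big\{\one\{a\le2N_0<p\},\ \ \one\{a>N_0\}\,N_0\Big(\frac1a-\frac1p\Big)\Big\}\le1 .
\]
Now fix a tree. Let $p_0\ge p_1\ge\cdots$ be the sizes in $D'$ of the nodes on the path of $z$. The accepted tests on this path have $(p,a)=(p_{i-1},p_i)$. The first term of the maximum is nonzero for at most one $i$. The second term telescopes to at most $1$.
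\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Stopping has no influence. For a candidate, we use the notation from the proof of Lemma~\ref{lem:tele}.

Adding $z$ to a set $S$ increases $I(S)$ by $\frac{|S|}{|S|+1}\|y-\bar y_S\|^2\in[0,1]$. The influence $\Delta$ is a difference of two such increments, so $|\Delta|\le1$. Both root gains are at most $\sqrt{w'}$, so Lemma~\ref{lem:tele} gives
\[
\Delta^2\le|\Delta|\le2w'/a=2(1-a/p)\le2\ln(p/a).
\]
This sums to at most $2\ln n$ along a path. Apply Lemma~\ref{lem:comp} with $B=2k\ln n$.

For entropy, a set with class counts $n_j$ has impurity $|S|\ln|S|-\sum_jn_j\ln n_j$. Let $F(t)=t\ln t-(t-1)\ln(t-1)$. This function increases from $F(1)=0$ to $F(n)\le\ln(en)$. Let $p^*$ and $a^*$ be the analogues of $p$ and $a$ that count only the class of $z$. Then
\[
\Delta=[F(p)-F(a)]-[F(p^*)-F(a^*)].
\]
Each bracket is nonnegative and telescopes to at most $\ln(en)$ along a path. So $|\Delta|\le\ln(en)$, and $\sum\Delta^2\le2\ln^2(en)$ in each tree. Divide the scores by $\ln(en)$ and apply Lemma~\ref{lem:comp} with $B=2k$.
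\end{proof}

\section{Proof of Lower Bounds (Theorems~\ref{thm:lower} and~\ref{thm:pure})}\label{app:lower}

\subsection{A dataset that forces peeling}

Choose $L\le h$ and $M$ with $LM\le m$. Tree $j$ has features $(j,t,b)$, where $t\in[L]$ is the \emph{block} and $b$ ranges over $M$ values. Any remaining features are zero on all records. A feature \emph{covers} the records on which it equals $1$. Given a bound $S$, the dataset consists of:
\begin{itemize}
\item for each $t$, $2N$ \emph{markers} with label $1$, covered by exactly the features of block $t$ in all trees;
\item $8L(2N+S)$ records with label $0$, covered by no feature;
\item at most $S$ \emph{secrets} with label $0$ and arbitrary features.
\end{itemize}
Its size is at most $9L(2N+S)$. The \emph{spine} of a tree is the path that always follows the value $0$. At a spine node, a block is \emph{unused} if no ancestor was split on one of its features.

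\begin{lemma}\label{lem:peel}
Let $\alpha\le N/20$. In an $\alpha$-greedy tree, consider a spine node of depth less than $L$. Suppose that a feature of an unused block covers $v\le3N/2$ of the secrets in the node. Then the node is split on a feature of an unused block that covers at most $v+8\alpha$ of them.
\end{lemma}

\begin{proof}
Suppose that the node has $p$ records, of which $P\le2LN$ are markers, and let $\mu=P/p\le1/8$. Consider a feature that covers $a\ge1$ records of the node, $e$ of them markers. Then $a\le2N+S\le p/(8L)$, so $\mu a\le N/4$. Its root gain is
\[
G=\frac{|e-\mu a|}{\sqrt{a(1-a/p)}} .
\]
In a used block, $e=0$ and $G^2\le\frac87\mu\cdot\mu a\le N/28$. In an unused block, $e=2N>\mu a$, and the root gain equals
\[
f(a)=2N\sqrt{\tfrac1a-\tfrac1p}-(P-2N)\sqrt{\tfrac1{p-a}-\tfrac1p}.
\]
The subtracted term is nondecreasing in $a$. Together with the concavity of the square root, this gives $f(a)-f(a')\ge2N(a^{-1/2}-a'^{-1/2})$ for $a\le a'$.

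The given feature has size $a=2N+v\in[N+\alpha,\,3.5N]$. Its root gain is at least $(7N/4)/\sqrt{3.5N}>0.9\sqrt N$. Since $\tau\le\sqrt N/2$ and $\eta\le\sqrt N/20$, the node is split, and the chosen feature belongs to an unused block. Suppose that this feature covers $a'>a+8\alpha$ records. As $a+8\alpha\le4N$,
\[
f(a)-f(a')>2N\cdot\frac{8\alpha}{2(4N)^{3/2}}=\eta .
\]
This contradicts Definition~\ref{def:greedy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Take $L=h$, $S=N$ and $g=\lfloor8\alpha\rfloor+1\le N$. Pick one feature in each block of each tree. The secrets are $g$ copies of the record that is covered by all block features except the picked ones. By Lemma~\ref{lem:peel}, each spine of an $\alpha$-greedy forest uses exactly the picked features of its tree.

The $M^{kh}$ choices give disjoint events. So one of them has probability at most $M^{-kh}$ without the secrets and at least $2/3$ with them. Let $X=kh\ln M\ge\ln4$. Under pure DP, Lemma~\ref{lem:group} gives $g\eps\ge X-\ln(3/2)\ge X/2$. Under zCDP, it gives $g^2\rho\ge\frac23X-\ln2\ge X/6$.
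\end{proof}

We prove Theorem~\ref{thm:lower} in three parts. Appendix~\ref{app:large} shows $\alpha=\Omega(\min\{kh,\Lambda\}\log(m)/\eps)$ under (a). Appendix~\ref{app:many} shows $\alpha=\Omega(\sqrt{k\Lambda}\log(m)/\eps)$ when $k\ge128\Lambda$. Appendix~\ref{app:deep} shows $\alpha=\Omega(\Lambda\log(m)/\eps)$ under (b). These suffice, because $\sqrt{k\Lambda}+\Lambda$ is $O(\Lambda)$ for $k<128\Lambda$ and $O(\sqrt{k\Lambda})$ otherwise. We take $C_0$ sufficiently large throughout.

\subsection{Signed records}

Let $M=2^r$ and let $b$ range over $\{\pm1\}^r$. We use $k'\le k$ of the trees and put $K=k'L$. The secrets are of two kinds.
\begin{itemize}
\item For each $t\in[L]$ there are $N$ \emph{blockers}, covered by exactly the features of block $t$ and, if $t<L$, of block $t+1$.
\item A \emph{signed record} is a pair $(i,w)$ with $i\in[r]$ and $w\in\{-1,0,1\}^{k'\times L}$. The feature $(j,t,b)$ covers it if and only if $w_{j,t}=-b_i$. We include $g$ copies of each member of a multiset $W$ of signed records, where $g|W|\le N/2$.
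\end{itemize}
With $S=(L+1)N$, the dataset has at most $36L^2N$ records.

Suppose that a spine has used blocks $1,\dots,t-1$. Each feature of block $t$ then covers at most $3N/2$ surviving secrets, and each feature of a later block covers at least $2N$. By Lemma~\ref{lem:peel} and induction, if $\alpha\le N/20$, the $t$-th spine split of an $\alpha$-greedy tree $j$ is some feature $(j,t,b^{j,t})$. Define $\ell^i\in\{\pm1\}^{k'\times L}$ by $\ell^i_{j,t}=b^{j,t}_i$. For forests that are not of this form, let $\ell^i$ be all ones.

A \emph{position} is a triple $(i,j,u)$ with $u\in\{\pm1\}^{t-1}$ for some $t\in[L]$. Its \emph{imbalance} is the sum of $w_{j,t}$ over all $(i,w)\in W$ such that $w_{j,t'}\ne-u_{t'}$ for every $t'<t$. The vector of imbalances is additive in $W$. For fixed $i$, a sign array $\ell$ \emph{visits} the $K$ positions $(i,j,(\ell_{j,1},\dots,\ell_{j,t-1}))$. Write $\theta^i_{j,t}$ for the imbalances at the positions visited by $\ell^i$.

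At the $t$-th spine node of tree $j$, the feature $(j,t,b)$ covers $C-\frac g2\sum_ib_i\theta^i_{j,t}$ secrets, where $C$ does not depend on $b$. Applying Lemma~\ref{lem:peel} at all $K$ spine nodes shows that an $\alpha$-greedy forest satisfies
\begin{equation}\label{eq:regret}
\sum_{i,j,t}\big(|\theta^i_{j,t}|-\ell^i_{j,t}\,\theta^i_{j,t}\big)\le\frac{16K\alpha}{g}.
\end{equation}

\begin{lemma}\label{lem:offset}
Every integer vector $o$ indexed by positions is the imbalance vector of a multiset $W_o$ of at most $2^L\|o\|_1$ signed records.
\end{lemma}

\begin{proof}
Consider the record $(i,w)$ whose $j$-th row is $(u,\pm1,0,\dots,0)$ and whose other rows are zero. It contributes the chosen sign at $(i,j,u)$. It contributes $+1$ or $-1$ at $(i,j,u')$ for each proper prefix $u'$ of $u$, and zero elsewhere. Cancel the contributions at the prefixes by induction on $|u|$. This realizes either signed unit vector at $(i,j,u)$ with at most $1+\sum_{t<|u|}2^t=2^{|u|}$ records.
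\end{proof}

\subsection{Large leaves}\label{app:large}

Assume (a). Set
\[
L=\min\{h,\lfloor\Lambda/5\rfloor\},\quad k'=\min\{k,\lfloor\Lambda/(5L)\rfloor\},\quad r=\lfloor\log_2(m/L)\rfloor,\quad g=\lfloor1/\eps\rfloor,\quad\lambda=8/K .
\]
Then $\min\{kh,\Lambda/10\}\le K\le\Lambda/5$, $r\ge\frac12\log_2m$, $36L^2N\le n$ and $N\ge gr32^K$. Let $a_0=2^{-25}$. Suppose for a contradiction that $\alpha\le a_0grK/1024$. In particular $\alpha\le N/20$.

\textbf{The random instance.}
For each $i\in[r]$ and $\ell\in\{\pm1\}^{k'\times L}$, draw $\xi(i,\ell)$ uniformly from $\{0,\dots,4^K-1\}$. For each position, draw an integer $x$ with probability proportional to $e^{-\lambda|x|}$, and let $\theta$ be the resulting vector. All draws are independent. Let $Q$ be the law of $\omega=(\xi,\theta)$.

The multiset $W(\omega)$ has two parts. The first contains $\xi(i,\ell)$ records $(i,\ell)$ for each $i$ and $\ell$. Call its imbalance vector $H\xi$. The second is the multiset $W_{\theta-H\xi}$ from Lemma~\ref{lem:offset}. So $W(\omega)$ has imbalance vector exactly $\theta$.

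The first part has at most $r8^K$ records, and $\|H\xi\|_1\le rK8^K$. There are at most $r2^K$ positions, so $\E\|\theta\|_1\le r2^K/\lambda$. Hence $\E|W(\omega)|\le3rK16^K\le r32^K/20$. Call $\omega$ \emph{valid} if $g|W(\omega)|\le N/2$. By Markov's inequality, $\omega$ is valid with probability at least $0.9$. We run the algorithm only on valid instances.

\textbf{What privacy implies.}
Fix $i$. For a sign array $\ell$, let $Y_i(\omega,\ell)$ be the sum of $|x|-|x-\ell_{j,t}|$ over the $K$ positions that $\ell$ visits, where $x$ is the entry of $\theta$ at that position. When $\xi(i,\ell)\ge1$, define
\[
\omega^{-\ell}=(\xi-e_{i,\ell},\ \theta-He_{i,\ell}),
\]
where $e_{i,\ell}$ is a unit vector. This map is injective and preserves $\theta-H\xi$. So the dataset of $\omega^{-\ell}$ is that of $\omega$ with $g$ records removed. The vector $He_{i,\ell}$ equals $\ell_{j,t}$ at the visited positions and is zero elsewhere. Hence
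\[
Q(\omega^{-\ell})=Q(\omega)\,e^{\lambda Y_i(\omega,\ell)}.
\]
Let $F_i$ be the event that $\omega$ is valid and $\xi(i,\ell^i)\ge1$. By Lemma~\ref{lem:group},
\begin{align}
\E\big[\one_{F_i}\,e^{\lambda Y_i(\omega,\ell^i)}\big]
&=\sum_\ell\ \sum_{\substack{\omega\text{ valid}\\ \xi(i,\ell)\ge1}}Q(\omega^{-\ell})\,\Pr[\ell^i=\ell\mid\omega]\notag\\
&\le e\sum_\ell\sum_{\omega'\text{ valid}}Q(\omega')\Big(\Pr[\ell^i=\ell\mid\omega']+\frac\delta\eps\Big)
\le e\Big(1+\frac{2^K\delta}{\eps}\Big)\le2e.\label{eq:priv}
\end{align}

\textbf{What accuracy implies.}
Call a position \emph{weak} if its imbalance is less than $a_0/\lambda$ in absolute value. This has probability at most $(2a_0/\lambda+1)\lambda/2\le2a_0$. For fixed $i$, the probability that some sign array visits at least $K/8$ weak positions is at most $2^K\cdot2^K(2a_0)^{K/8}=2^{-K}$. The probability that $\xi(i,\ell)=0$ for some $\ell$ is also at most $2^{-K}$.

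Call $(i,j,t)$ a \emph{mistake} if its visited position is not weak and $\ell^i_{j,t}\theta^i_{j,t}<0$. A mistake contributes at least $2a_0/\lambda=a_0K/4$ to the left side of \eqref{eq:regret}. So an $\alpha$-greedy forest on a valid instance makes at most $64\alpha/(a_0g)\le rK/16$ mistakes. At least half of the indices $i$ then have at most $K/8$ mistakes.

By averaging, there is an index $i$ for which, with probability at least $0.9\cdot\frac23\cdot\frac12-2\cdot2^{-K}\ge\frac14$, the event $F_i$ holds and $\ell^i_{j,t}\theta^i_{j,t}>0$ for at least $3K/4$ pairs $(j,t)$. Each such pair adds $1$ to $Y_i(\omega,\ell^i)$, and every other pair adds at least $-1$. So $Y_i(\omega,\ell^i)\ge K/2$ in this event. The left side of \eqref{eq:priv} is therefore at least $e^4/4>2e$, a contradiction. Hence $\alpha=\Omega(grK)=\Omega(\min\{kh,\Lambda\}\log(m)/\eps)$.\qed

\subsection{Many trees}\label{app:many}

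Assume $k\ge128\Lambda$. Set
\[
L=1,\quad k'=k,\quad r=\lfloor\log_2m\rfloor,\quad g=\lfloor\Lambda/(2\eps)\rfloor,\quad V=\lfloor k/(128\Lambda)\rfloor .
\]
For each $i\in[r]$, let $W$ contain $V$ records $(i,w)$ with independent uniform $w\in\{\pm1\}^k$. Then $g|W|\le rk/(256\eps)\le N/256$, and the dataset has at most $36N\le n$ records. Suppose that $\alpha\le gr\sqrt V/64$. In particular $\alpha\le N/20$.

The $rk$ imbalances are independent sums of $V$ random signs. Each has $\E\theta^2=V$ and $\E|\theta|\ge(\E\theta^2)^{3/2}/(\E\theta^4)^{1/2}\ge\sqrt{V/3}$. By Chebyshev's inequality, their absolute values sum to at least $rk\sqrt V/2$ with probability $1-O(1/k)$. By \eqref{eq:regret}, with probability at least $1/2$,
\[
\sum_{(i,w)\in W}\langle\ell^i,w\rangle=\sum_{i,j}\ell^i_{j,1}\theta^i_{j,1}\ge\frac{rk\sqrt V}{4}=2x|W|,\qquad\text{where }x=\frac{k}{8\sqrt V}.
\]
So for one of the $rV$ draws $(i,w)$, the statistic $\varphi=\max\{0,\langle\ell^i,w\rangle-x\}\in[0,k]$ has $\E\varphi\ge x/2$.

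If the $g$ copies of this record are removed, the output is independent of $w$. Since $x^2\ge2k\Lambda$, Hoeffding's inequality then gives
\[
\E\varphi\le\int_x^\infty e^{-z^2/(2k)}\,dz\le\frac kx\,e^{-x^2/(2k)}\le xe^{-\Lambda}.
\]
Lemma~\ref{lem:group} now yields $x/2\le e^{\Lambda/2}(xe^{-\Lambda}+k\delta/\eps)\le2xe^{-\Lambda/2}$, which is false. Hence $\alpha=\Omega(gr\sqrt V)=\Omega(\sqrt{k\Lambda}\log(m)/\eps)$.\qed

\subsection{Deep trees}\label{app:deep}

Assume (b). Small leaves can hold only a few secrets, so we remove the secrets slowly along a long spine. We use one tree and no blockers. Set
\[
L=\lfloor e^{\Lambda/5}\rfloor,\quad M=\lfloor m/L\rfloor,\quad\zeta=\frac{48}{\Lambda},\quad R=\Big\lfloor\frac{\ln m}{1000\zeta^2}\Big\rfloor,\quad V=R(L+1),\quad g=\lfloor1/\eps\rfloor .
\]
Let $p_t=1/(L+2-t)$ and $\pi_t=\prod_{i\le t}(1-p_i)=(L+1-t)/(L+1)$. Draw $V$ independent feature vectors $w_1,\dots,w_V$. In each of them, every feature of block $t$ equals $1$ independently with probability $p_t$. The secrets are $g$ copies of each vector.

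We have $8gR\le N$. With $S=gV$, the dataset has at most $9L(L+3)N\le n$ records. Suppose that $8\alpha\le\zeta gR$. In particular $\alpha\le N/20$.

\textbf{Good features exist.}
Fix a sequence of $t-1<L$ features from distinct blocks, and let $U$ be the set of vectors that none of them covers. Some block of index at most $t$ is unused. Its features are independent of $U$ and have density at most $p_t$. If $R\le p_t|U|\le8R$, Lemma~\ref{lem:reverse} shows that each of them covers at most $(1-2\zeta)p_t|U|$ vectors of $U$ with probability at least $e^{-288\zeta^2R}\ge m^{-0.3}$.

Since $M\ge m^{0.8}/2$, all features of the block fail to do so with probability at most $e^{-\sqrt m/2}$. There are at most $(m+1)^L$ sequences, and $L\le m^{0.2}$. So with probability at least $0.9$, such a feature exists for every sequence with $R\le p_t|U|\le8R$.

\textbf{What accuracy implies.}
With probability at least $1/2$, this event holds and the tree is $\alpha$-greedy. Let $U_t\subseteq[V]$ index the vectors that survive the first $t$ spine splits, and put $z_t=|U_t|/(V\pi_t)$. Then $z_0=1$ and $p_t|U_{t-1}|=Rz_{t-1}$.

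Suppose that $1\le z_{t-1}\le8$. By Lemma~\ref{lem:peel}, the next split is from an unused block, and the number of vectors it removes is at most $(1-2\zeta)p_t|U_{t-1}|+\zeta R\le(1-\zeta)p_t|U_{t-1}|$. Thus $z_t\ge(1+\zeta p_t)z_{t-1}$. Moreover,
\[
\prod_{t\le L}(1+\zeta p_t)\ge1+\zeta\ln\frac{L+2}{2}\ge9 .
\]
So there is a first time $T\le L$ with $z_T>8$.

\textbf{What privacy implies.}
For an arbitrary output tree, define $U_t$ along the longest prefix of the spine that uses distinct blocks. Let $T_i$ be the first $t$ with $|U_t\cup\{i\}|>8V\pi_t$. Put $\varphi_i=\one\{i\in U_{T_i}\}/\pi_{T_i}$, with $\varphi_i=0$ if there is no such $t$. Then $0\le\varphi_i\le L+1$. In the event above, every $i\in U_T$ has $T_i=T$, so $\sum_i\varphi_i>8V$. Hence $\E\varphi_i\ge4$ for some $i$.

Now run the algorithm without the copies of $w_i$. The tree and $T_i$ are then independent of $w_i$. Since $p_1\le\dots\le p_L$, the vector $w_i$ survives any $t$ features from distinct blocks with probability at most $\pi_t$. So $\E\varphi_i\le1$ in this run. Lemma~\ref{lem:group} gives $4\le e(1+(L+1)\delta/\eps)<3$, a contradiction. Hence $\alpha=\Omega(\zeta gR)=\Omega(\Lambda\log(m)/\eps)$. This completes the proof of Theorem~\ref{thm:lower}.\qed

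\section{Implementation Details}\label{app:impl}

\textbf{Sampling the scan.}
We count arithmetic, elementary functions and uniform random draws at unit cost. For a fixed candidate $s$, the score $q$ equals $-\Gamma$ when $v_i\ge G(s)+\Gamma/\sqrt{N_0}$. It equals $\clip(c(s)-N)$ when $v_i\le G(s)-\Gamma/\sqrt{N_0}$. At most two steps lie in between. So the first step at which $s$ would be accepted can be sampled with two geometric variables and two coin flips. We do this independently for all candidates and take the earliest acceptance, breaking ties by the fixed order. This reproduces the law of Algorithm~\ref{alg:grow} with $O(m)$ operations.

\textbf{The baseline.}
At each node, pass the scores $q$ of Algorithm~\ref{alg:grow} to \textsc{AboveThreshold} with threshold $0$. On queries of sensitivity $1$, this mechanism is $\eps_0$-DP, uses Laplace noise of scale at most $4/\eps_0$, and stops at its first acceptance \cite[Theorem~3.23]{dr}. The scores have sensitivity $1$ by Lemma~\ref{lem:infl}. For a suitable $\Gamma=O(\log(kmn)/\eps_0)$, with probability at least $2/3$ no test is wrong. If $N\ge4\Gamma$, the accuracy argument of Theorem~\ref{thm:upper} then gives error $4\Gamma$. The nodes of one level hold disjoint sets of records, so each level is $\eps_0$-DP. The forest is therefore $kh\eps_0$-DP and $(kh\eps_0^2/2)$-zCDP \cite{bs}. Take $\eps_0=\eps/(kh)$ or $\eps_0=\sqrt{2\rho/(kh)}$.

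\end{document}
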